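# Parameterized Linear Temporal Logics with Shared Variables: Costs Are Cheaper than Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized temporal logics do not allow a variable to bound both an eventually and an always operator, because this makes satisfiability of Parametric LTL undecidable. We ask whether the restriction is still needed when the operators bound accumulated costs whose magnitudes are not fixed in advance.

We answer the question for every finite set of parameterized operators over any number of cost functions, time included. Satisfiability is PSpace-complete if the set meets an acyclicity condition, and undecidable otherwise. In particular, for a single cost function one shared variable is decidable and two are not. We obtain matching classifications for equivalence, for model checking against all costs and all valuations, and for finite-state synthesis against all costs and all valuations.

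Games in which Player 0 chooses the costs have a different border, which we also determine. For a fragment with request-response conditions beyond that border, these games are still 2ExpTime-complete, although winning may require a triply-exponential valuation.

## 1 Introduction

Parametric LTL (PLTL), due to Alur et al. [3], adds to LTL the operators $\mathbf F_{\le x}$ and $\mathbf G_{\le y}$, whose scope is bounded by a variable. It has the same complexity as LTL provided that formulas are *well-formed*, i.e., no variable bounds operators of both kinds. Without this proviso, satisfiability is undecidable [3]. Later logics have kept the separation, among them PROMPT-LTL [13] and parametric real-time logics [5].

Well-formedness rules out some basic questions. A formula $\varphi$ entails a formula $\psi$ if $\varphi\wedge\neg\psi$ is unsatisfiable, and this conjunction is not well-formed as soon as both formulas contain $\mathbf F_{\le x}$. For the same reason one cannot state that a component answers within $x$ whenever its environment answers within $x$. The known algorithms for assume-guarantee specifications [10, 13] and for domination in cost LTL [12] solve a weaker problem, in which the second bound may be an arbitrary function of the first.

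Zimmermann [21] introduced the logics cPLTL and mult-cPLTL, in which the variables bound the cost accumulated under one or several cost functions. He too requires well-formedness, with reference to [3]. However, undecidability for time rests on every step having length one, whereas the atomic propositions of cPLTL only reveal whether a cost is zero. We therefore ask: *which ways of sharing variables are decidable once time is replaced by costs?*

Call the set of parameterized operators available to a formula its signature. Draw an edge from a variable $x$ to a different variable $y$ if some cost function occurs with both $\mathbf F_{\le x}$ and $\mathbf G_{\le y}$. The signature is *stratified* if this graph is acyclic, and if no variable that bounds an always operator in time also bounds an eventuality. For time alone, this is exactly well-formedness. For costs it is much weaker. We prove the following.

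First, satisfiability is PSpace-complete for stratified signatures and undecidable for every other signature. Consequently, equivalence of cPLTL formulas is PSpace-complete for one variable and undecidable for two. For time, it is undecidable for one variable.

Second, we consider systems that prescribe only which steps have positive cost, and ask for correctness under all costs and all valuations. If the negated specification is stratified, model checking is PSpace-complete and the synthesis of finite-state strategies is 2ExpTime-complete. For every other signature both are undecidable.

Third, we consider games in which Player 0 chooses the valuation and the costs. They are decidable exactly for the stratified signatures in which no cost function occurs with both $\mathbf F_{\le x}$ and $\mathbf G_{\le x}$.

Fourth, if such pairs of operators occur only in top-level conjuncts with propositional triggers and operands, games with stratified winning conditions are still 2ExpTime-complete. The least winning valuation can then be triply exponential, and this is tight. For cPLTL games with fixed costs it is doubly exponential [21].

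Our upper bounds combine the alternating-color technique [13, 21] with several known ideas. We use one timer per subformula, as for one-sided metric logic [4], and we compare remainders, as in the region construction [2]. Integer costs under one unknown bound resemble the sampled semantics of timed automata [1, 11]. Krčál and Pelánek [11] decide whether some sampling rate yields a non-empty $\omega$-language, and decidability for one cost function and one variable could also be approached through their theorem. The analysis of order constraints by chains comes from [6, 9], and the midpoint rule in Lemma 4 is that of Exibard, Filiot, and Khalimov [9]. On the negative side, Doyen [7] proved undecidability for parametric timed automata without equality tests, and Doyen et al. [8] proved it for the realizability of real-time logics. To our knowledge, the classifications and the triply-exponential bound are new.

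Section 2 contains the definitions, and Section 3 develops the technique behind all upper bounds. Sections 4, 5, and 6 treat satisfiability, model checking, and games.

## 2 Parametric LTL with Costs and Shared Variables

Fix coordinates $1,\dots,d$, each declared to be either *free* or *unit*. Let $P$ be a finite set of atomic propositions containing $\kappa_1,\dots,\kappa_d$. Formulas are given by

$$\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf F^i_{\le z}\varphi\mid\mathbf G^i_{\le z}\varphi,$$

where $p\in P$, $i$ is a coordinate, and $z$ is a variable. The size $|\varphi|$ is the number of subformulas. We discard coordinates and propositions that are irrelevant to the formula at hand.

A *cost-trace* is a sequence $w=w_0c_0w_1c_1\cdots$ with $w_n\subseteq P$ and $c_n\in\mathbb N^d$ such that

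- $c_n(i)>0$ if and only if $\kappa_i\in w_{n+1}$, and
- $c_n(i)\le1$ if $i$ is a unit coordinate.

Its *skeleton* is the word $w_0w_1\cdots$. For $n\le n'$ let $\mathrm{cst}_i(n,n')=\sum_{n\le j<n'}c_j(i)$.

A valuation $\alpha$ maps variables to $\mathbb N$. The formula $\mathbf F^i_{\le z}\psi$ holds at position $n$ if $\psi$ holds at some $n'\ge n$ with $\mathrm{cst}_i(n,n')\le\alpha(z)$. The formula $\mathbf G^i_{\le z}\psi$ holds at $n$ if $\psi$ holds at every such $n'$. The other operators are as in LTL. We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at position $0$, and call $\varphi$ *satisfiable* if such $w$ and $\alpha$ exist. Since $\mathbf F^i_{\le z}$ and $\mathbf G^i_{\le z}$ are dual, we may use $\neg$, $\to$, and $\leftrightarrow$ as abbreviations.

If all coordinates are free, this is mult-cPLTL without the well-formedness requirement, and for $d=1$ it is cPLTL. One unit coordinate together with the conjunct $\mathbf G\kappa_1$ gives PLTL.

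A *signature* $\Gamma$ is a finite set of operators $\mathbf F^i_{\le z}$ and $\mathbf G^i_{\le z}$. A $\Gamma$-formula uses no other parameterized operators. The *dual* of $\Gamma$ is obtained by exchanging $\mathbf F$ and $\mathbf G$. The *dependency graph* of $\Gamma$ has an edge $x\to y$ if $x\ne y$ and $\mathbf F^i_{\le x},\mathbf G^i_{\le y}\in\Gamma$ for some $i$.

**Definition 1.** A signature $\Gamma$ is *stratified* if the following hold.

- **(S1)** If $\mathbf G^i_{\le z}\in\Gamma$ for a unit coordinate $i$, then $z$ bounds no eventually operator of $\Gamma$.
- **(S2)** The dependency graph is acyclic.

If both $\mathbf F^i_{\le z}$ and $\mathbf G^i_{\le z}$ belong to $\Gamma$, then $z$ is a *pivot* of $i$, and these two operators are *critical*.

We apply these notions to a formula through the set of operators occurring in it. A subformula is critical if its outermost operator is. In a stratified signature, a unit coordinate has no pivot by (S1), and a free coordinate has at most one by (S2).

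A formula is *flat* if it is a conjunction of formulas without critical operators and of formulas $\mathbf G(a\to O\,b)$, where $O$ is a critical operator and $a,b$ are propositional.

**Example 1.**

1. Every well-formed formula is stratified. So is every formula over free coordinates that uses one variable per coordinate, e.g.,
$$\mathbf G(q\to\mathbf F^1_{\le x}p)\to\mathbf G(q'\to\mathbf F^1_{\le x}p').$$
2. The signature $\{\mathbf F^1_{\le x},\mathbf G^1_{\le y},\mathbf F^2_{\le y},\mathbf G^2_{\le x}\}$ is not stratified, although each coordinate on its own is well-formed.
3. With propositions counting positions modulo four, a formula with one variable can require $c_{2n}+c_{2n+1}\le\alpha(x)<c_{2n+1}+c_{2n+2}$ for all $n$. This forces $c_0<c_2<\cdots\le\alpha(x)$. The formula is unsatisfiable, although any finitely many of its requirements can be met.

## 3 The Alternating-Color Technique with Phases

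Fix a stratified formula $\varphi$ throughout this section. Its non-critical operators only need to be evaluated roughly, and colors suffice for this. Its critical operators have to be evaluated exactly, which we do with timers.

Take a fresh proposition $p_i$ for each coordinate $i$. For each critical subformula $\theta$, take fresh propositions $r_\theta$ (reset) and $t_\theta$ (test). An *annotation* $u$ of a skeleton adds truth values for these propositions. It is *$N$-bounded* if, for each $i$, every interval on which $p_i$ is constant contains at most $N$ positions with $\kappa_i$.

Let $\mathrm{last}_\theta(n)$ be the largest position smaller than $n$ that carries $r_\theta$, or $0$ if there is none. We say that $(w,\alpha)$ *passes* $u$ if, whenever $t_\theta\in u_n$,

- $\mathrm{cst}_i(\mathrm{last}_\theta(n),n)\le\alpha(z)$ in case $\theta=\mathbf F^i_{\le z}\psi$, and
- $\mathrm{cst}_i(\mathrm{last}_\theta(n),n)>\alpha(z)$ in case $\theta=\mathbf G^i_{\le z}\psi$.

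The LTL formula $\mathrm{rel}(\varphi)$ is obtained by the following recursive replacements, where $\psi'=\mathrm{rel}(\psi)$.

| $\theta$ | $\mathrm{rel}(\theta)$ |
|---|---|
| $\mathbf F^i_{\le z}\psi$, not critical | $(p_i\to p_i\mathbf U(\neg p_i\mathbf U\psi'))\wedge(\neg p_i\to\neg p_i\mathbf U(p_i\mathbf U\psi'))$ |
| $\mathbf G^i_{\le z}\psi$, not critical | $\psi'\wedge\mathbf X(\kappa_i\,\mathbf R\,(\kappa_i\vee\psi'))$ |
| $\mathbf F^i_{\le z}\psi$, critical | $\psi'\vee\mathbf X(\neg r_\theta\,\mathbf U\,(t_\theta\wedge\psi'))$ |
| $\mathbf G^i_{\le z}\psi$, critical | $\psi'\wedge r_\theta\wedge\mathbf X(t_\theta\,\mathbf R\,(t_\theta\vee\psi'))$ |

The second formula says that $\psi'$ holds at every position reached with cost zero. Finally, let
$$\chi=\bigwedge\nolimits_i\big(\mathbf{GF}\kappa_i\to(\mathbf{GF}p_i\wedge\mathbf{GF}\neg p_i)\big).$$

**Lemma 1.** *If $(w,\alpha)\models\varphi$, then the skeleton of $w$ has an annotation $u\models\mathrm{rel}(\varphi)\wedge\chi$ that $(w,\alpha)$ passes. If $\varphi$ is flat, then $u_n$ can be chosen as a function of $\alpha$ and $w_0\cdots w_n$.*

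*Proof.* Let $K$ bound the values of the variables of $\varphi$. Flip $p_i$ right after every $(K+1)$-th occurrence of $\kappa_i$. This satisfies $\chi$. Moreover, if $\mathrm{cst}_i(n,n')\le K$, then $p_i$ changes at most once between $n$ and $n'$.

Let $\theta$ be critical, with operand $\psi$, coordinate $i$, and variable $z$. Let $D_\theta$ be the set of positions where $\theta$ holds.

Suppose $\theta$ is an eventuality. Call $n$ *pending* if $\psi$ fails throughout $[n_0,n]$ for some $n_0\in D_\theta$ with $n_0\le n$. Every maximal interval of pending positions has the form $[n_0,n_1)$, where $n_0\in D_\theta$ and $n_1$ is the first later position satisfying $\psi$. Hence $\mathrm{cst}_i(n_0,n_1)\le\alpha(z)$. Put $r_\theta$ at $n_0$ and $t_\theta$ at $n_1$.

Suppose $\theta$ is an always formula. Put $r_\theta$ at the positions in $D_\theta$. Put $t_\theta$ at each position $n$ that violates $\psi$ and is preceded by an element of $D_\theta$. As $\theta$ holds at $\mathrm{last}_\theta(n)$, the cost from there to $n$ exceeds $\alpha(z)$.

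Thus $(w,\alpha)$ passes $u$. Induction over subformulas, using the table, shows that the relativization of a subformula holds wherever the subformula does.

If $\varphi$ is flat, let $D_\theta$ instead consist of the positions that satisfy the trigger $a$ of some conjunct $\mathbf G(a\to\theta)$. The same construction makes $\mathrm{rel}(\theta)$ true on $D_\theta$, which suffices. Triggers and operands are propositional, so the construction does not look ahead. ∎

For the converse, we give all pivots the same value and then separate the variables by rescaling the coordinates. This is where stratification is used. We write $k$ also for the constant valuation with value $k$.

**Lemma 2.** *Let $N,k\ge1$. There are a valuation $\alpha$ with values at most $(2kN)^{O(|\varphi|)}$ and positive integers $\lambda_i$, equal to $1$ for unit coordinates, with the following property.*

*Let $w$ be a cost-trace whose step costs are at most $3k$. Let $u\models\mathrm{rel}(\varphi)$ be an $N$-bounded annotation of its skeleton that $(w,k)$ passes. Let $w'$ result from $w$ by multiplying each coordinate $i$ by $\lambda_i$. Then $(w',\alpha)\models\varphi$.*

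*Proof.* Let $B=6N+3+k$, and let $h(z)$ be the length of the longest path from $z$ in the dependency graph. Put $\alpha(z)=kB^{2h(z)+1}$ if $z$ bounds some eventuality, and $\alpha(z)=0$ otherwise.

If the free coordinate $i$ has the pivot $z$, put $\lambda_i=B^{2h(z)+1}$. If it has none, put $\lambda_i=B^{2g+2}$. Here $g$ is the largest $h(y)$ such that $\mathbf G^i_{\le y}$ occurs in $\varphi$, and $g=-1$ if there is no such $y$. We claim:

- (a) $\alpha(z)=k\lambda_i$ if $z$ is the pivot of $i$;
- (b) $\alpha(x)\ge kB\lambda_i$ for every non-critical $\mathbf F^i_{\le x}$ in $\varphi$;
- (c) $\alpha(y)<\lambda_i$ for every non-critical $\mathbf G^i_{\le y}$ in $\varphi$.

Claim (a) holds by definition. For a unit coordinate, (b) is immediate and (c) follows from (S1). If $i$ has the pivot $z$, then $x\to z$ and $z\to y$ are edges. Hence $h(x)>h(z)>h(y)$, which gives (b) and (c) because $k<B$. If $i$ is free and has no pivot, then $h(x)\ge g+1$ and $h(y)\le g$, with the same conclusion.

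We show by induction that a subformula $\theta$ holds in $w'$ at every position $n$ where $\mathrm{rel}(\theta)$ holds in $u$. Only the parameterized operators need an argument.

- A non-critical eventuality has a witness $n'$ such that $[n,n')$ is covered by two intervals on which $p_i$ is constant. The cost from $n$ to $n'$ is at most $(2N+1)\cdot3k\lambda_i\le kB\lambda_i$, so (b) applies.
- By (c), a non-critical always operator ranges only over positions reached with cost zero.
- A critical eventuality is fulfilled at $n$, or at a test position $n'>n$ with $\mathrm{last}_\theta(n')\le n$. In the second case, the cost from $n$ to $n'$ is at most $k\lambda_i=\alpha(z)$.
- For a critical always formula, the operand holds from $n$ up to, but possibly excluding, the first test position $n'>n$. If there is no such position, it holds forever. If $n'$ exists, then $\mathrm{last}_\theta(n')\ge n$, so the cost from $n$ to $n'$ exceeds $k\lambda_i=\alpha(z)$. ∎

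It remains to recognize the annotations that can be passed. We divide the accumulated cost by $k$ and call the quotient the number of *laps* and the remainder the *phase*. For $L\in\mathbb N$ and $0\le a,b<k$,

$$kL+b-a\le k\quad\Longleftrightarrow\quad L=0\ \text{ or }\ (L=1\text{ and }b\le a).\tag{1}$$

So only the order of the phases matters.

Let $\mathit{Reg}$ consist of the coordinates with a pivot and of the critical subformulas, and let $m=|\mathit{Reg}|\le2|\varphi|$. A *node* is an element of $\mathit{Reg}\times\mathbb N$, and *layer* $n$ is $\mathit{Reg}\times\{n\}$. In a *phase sequence* $\gamma=\gamma_0\gamma_1\cdots$, the letter $\gamma_n$ specifies

- a total preorder on the union of layers $n$ and $n+1$, and
- a number $\Delta_n(i)\in\{0,1,2\}$ for each coordinate $i$ with a pivot.

Consecutive preorders must agree on their common layer. The letters form a finite alphabet, since each preorder can be written on $\mathit{Reg}\times\{0,1\}$. We use $\preceq$, $\prec$, and $\approx$ for nodes in equal or adjacent layers.

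A *realization* of $\gamma$ is a map $\nu$ from nodes to $\mathbb Q$ such that $\nu(a)\le\nu(b)\Leftrightarrow a\preceq b$ for all such pairs of nodes. One always exists and can be built layer by layer, because $\mathbb Q$ is dense and has no endpoints.

A *drift* is a finite or infinite sequence of nodes from successive layers $n,n+1,\dots$ that is non-decreasing throughout or non-increasing throughout. Its *depth* is the number of its strict steps.

A pair $(u,\gamma)$ is *admissible* if it satisfies the following conditions.

- **(A1)** $u\models\mathrm{rel}(\varphi)\wedge\chi$.
- **(A2)** Let $i$ have a pivot. If $\kappa_i\notin u_{n+1}$, then $\Delta_n(i)=0$ and $(i,n)\approx(i,n+1)$. Otherwise, $\Delta_n(i)>0$ or $(i,n)\prec(i,n+1)$.
- **(A3)** All nodes of layer $0$ are equivalent. For critical $\theta$ in coordinate $i$, we have $(\theta,n+1)\approx(i,n)$ if $r_\theta\in u_n$, and $(\theta,n+1)\approx(\theta,n)$ otherwise.
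- **(A4)** Let $t_\theta\in u_n$, with $\theta$ in coordinate $i$, and let $L=\sum_{\mathrm{last}_\theta(n)\le j<n}\Delta_j(i)$. The statement "$L=0$, or $L=1$ and $(i,n)\preceq(\theta,n)$" is true if $\theta$ is an eventuality, and false otherwise.
- **(A5)** No drift has infinite depth.

Condition (A5) excludes the behavior seen in Example 1.3.

**Lemma 3.**

1. *If $(w,\alpha)\models\varphi$, then the annotation $u$ of Lemma 1 extends to an admissible pair $(u,\gamma)$. Here $\gamma_n$ is a function of $\alpha$, $u_0\cdots u_n$, and $c_0\cdots c_n$.*
2. *Let $(u,\gamma)$ be admissible, and let $\nu$ be a realization with values in $\{0,\dots,k-1\}$. Put
$$c_n(i)=k\Delta_n(i)+\nu(i,n+1)-\nu(i,n)$$
if $i$ has a pivot. Otherwise, let $c_n(i)\in\{0,1\}$ be as prescribed by $\kappa_i$. This defines a cost-trace $w$ with step costs at most $3k$, and $(w,k)$ passes $u$.*

*Proof.* 1.) Let $i$ have the pivot $z$, and put $k_i=2\alpha(z)+1$. A cost $c$ is at most $\alpha(z)$ if and only if $2c\le k_i$. Write $2\,\mathrm{cst}_i(0,n)=k_iL_n+\nu(i,n)$ with $0\le\nu(i,n)<k_i$. Put $\Delta_n(i)=\min(2,L_{n+1}-L_n)$, and put $\nu(\theta,n)=\nu(i,\mathrm{last}_\theta(n))$ for critical $\theta$ in coordinate $i$. Take the preorders induced by $\nu$.

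Conditions (A1) to (A3) hold by construction. Truncating the summands at $2$ does not affect whether a sum is $0$, $1$, or larger, so (A4) follows from (1). Condition (A5) holds because $\nu$ takes finitely many values.

2.) By (A2), the costs are non-negative and are positive exactly when required. They are at most $3k$. By (A3), $\nu(\theta,n)=\nu(i,\mathrm{last}_\theta(n))$. With $L$ as in (A4), the costs therefore telescope to
$$\mathrm{cst}_i(\mathrm{last}_\theta(n),n)=kL+\nu(i,n)-\nu(\theta,n).$$
Now apply (1) and (A4). ∎

Next, we construct realizations with finitely many values.

**Lemma 4.** *Suppose all drifts of $\gamma$ have depth at most $D$, and let $H=(D+2)^m$.*

1. *There is a realization with values in $\{0,\dots,H-1\}$.*
2. *There is a realization with values in $\{0,\dots,2^{H+1}-1\}$ whose values on layer $n$ are a function of $H$ and $\gamma_0\cdots\gamma_{n-1}$.*

*Proof.* A *chain* is a finite sequence of nodes $a_0\preceq a_1\preceq\cdots$ in which consecutive nodes lie in equal or adjacent layers. Unlike a drift, it may move back and forth. Its depth is the number of its strict steps.

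We first show that all chains have depth less than $H$. Fix a rational realization. We prove by induction on $j$ that a chain with at most $j$ distinct values in each layer has at most $(D+2)^j-1$ distinct values altogether. The case $j=m$ gives the bound. For $j=0$ the chain is empty.

Let $j>0$ and let $C$ be a non-empty chain of this kind. Consider a part of $C$ that connects its lowest and its highest layer, in either direction. The first visits of this part to the individual layers occur in the order of the layers, and their values are monotone. Hence they form a drift. This drift meets every layer that $C$ meets, and it has at most $D+1$ values.

Delete from $C$ all nodes with one of these values. Since the values are monotone along $C$, at most $D+2$ chains remain. Each has at most $j-1$ values per layer. So the number of values of $C$ is at most
$$(D+1)+(D+2)\big((D+2)^{j-1}-1\big)=(D+2)^j-1.$$

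1.) Map each node to the largest depth of a chain ending in it.

2.) Add sentinels $\bot$ and $\top$ below and above all nodes, with values $0$ and $2^{H+1}$. For $a\prec b$, let $\delta(a,b)$ be the largest depth of a chain from $a$ to $b$, with sentinels allowed. Then $\delta(a,b)\le H+1$.

Assign values to the nodes one at a time, layer by layer. When a node $c$ is treated, the *live* nodes are the sentinels, the nodes of the previous layer, and the nodes of the current layer treated so far. All are comparable with $c$. If $c$ is equivalent to a live node, it receives the same value. Otherwise, let $a\prec c\prec b$ be its nearest live neighbors, and put $\nu(c)=\lfloor(\nu(a)+\nu(b))/2\rfloor$. This rule does not look ahead.

We show that equivalent live nodes have equal values, and that live nodes $a\prec b$ satisfy $\nu(b)-\nu(a)\ge2^{\delta(a,b)}$. This holds initially. Copying a value preserves it, since $\delta$ does not change when an endpoint is replaced by an equivalent node. If $c$ is placed between $a$ and $b$, and $a'\preceq a$ is live, then $\delta(a',b)\ge\delta(a',c)+1$. Therefore
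$$\nu(c)-\nu(a')\ge\left\lfloor\frac{\nu(b)-\nu(a')}{2}\right\rfloor\ge2^{\delta(a',b)-1}\ge2^{\delta(a',c)}.$$
For live $b'\succeq b$, we similarly get $\nu(b')-\nu(c)\ge(\nu(b')-\nu(a))/2\ge2^{\delta(c,b')}$. Hence $\nu$ is a realization, and its values lie strictly between those of the sentinels. ∎

The next two lemmas summarize the technique. We regard a pair $(u,\gamma)$ as the word with letters $(u_n,\gamma_n)$.

**Lemma 5.** *The admissible pairs are recognized by a nondeterministic Büchi automaton $\mathfrak A_\varphi$. Its states and letters have length polynomial in $|\varphi|$, and its transitions and its initial and accepting states can be recognized in polynomial space.*

*Proof.* For (A1), use the standard translation of LTL [18]. A deterministic safety automaton checks that consecutive preorders agree and that (A2) to (A4) hold. It stores the previous letter and, for each $\theta$, the sum $L$ truncated at $2$.

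A Büchi automaton with $4m+1$ states recognizes the violations of (A5). It waits, guesses a direction, follows a drift, and visits an accepting state after each strict step. The ranking construction [14] complements this automaton, with states consisting of a ranking and a subset of the original states. Intersecting the three automata yields $\mathfrak A_\varphi$. ∎

**Lemma 6.** *Consider an edge-labeled graph with $N$ vertices in which every infinite path from the initial vertex is labeled by an admissible pair. Let $H=(mN+2)^m$.*

1. *There is a valuation $\alpha$, bounded by $(2HN)^{O(|\varphi|)}$, such that for every such label $(u,\gamma)$ the restriction of $u$ to $P$ is the skeleton of some $w$ with $(w,\alpha)\models\varphi$.*
2. *The same holds with a valuation bounded by $(2^HN)^{O(|\varphi|)}$ and with each cost vector $c_n$ of $w$ being a function of $\gamma_0\cdots\gamma_n$ and $u_{n+1}\cap P$.*

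*Proof.* Each such $u$ is $N$-bounded. Otherwise, two $\kappa_i$-positions in an interval with constant $p_i$ belong to the same vertex. Repeating the cycle between them forever violates $\chi$.

Each drift has depth at most $mN$. Otherwise, two of its strict steps start at the same vertex and the same element of $\mathit{Reg}$. Repeating the cycle between them forever violates (A5).

Now apply Lemma 4, Lemma 3.2, and Lemma 2, with $k=H$ for the first claim and $k=2^{H+1}$ for the second. The valuation and the factors given by Lemma 2 do not depend on the path. ∎

## 4 Satisfiability and Equivalence

**Theorem 1.** *Satisfiability of stratified formulas is PSpace-complete, even if the signature is part of the input. For every signature $\Gamma$ that is not stratified, satisfiability of $\Gamma$-formulas is undecidable.*

For the second statement, we isolate the one property of an encoded computation that LTL cannot check. Let $\Pi$ be a finite set of pairs of propositions. If $(s,e)\in\Pi$, $s$ holds at $n$, and $n'$ is the first position from $n$ on at which $e$ holds, we call $(n,n')$ a *span* of length $n'-n$.

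**Lemma 7.** *From a two-counter machine $M$, one can compute a set $\Pi$ and an LTL formula $\mu_M$ such that $M$ halts if and only if $\mu_M$ has a model in which all spans have the same length. Moreover, in every model of $\mu_M$:*

- *propositions $\bar0,\bar1,\bar2,\bar3$ count the positions modulo four;*
- *a proposition $\mathit{end}$ holds exactly from some positive multiple $T$ of four on;*
- *the propositions in $\Pi$ hold only at multiples of four below $T$;*
- *for $(s,e)\in\Pi$, every occurrence of $s$ starts a span of positive length, and there is at least one span.*

*Proof.* Assume that $M$ makes at least one step. Group the positions into cells of four. The cells before $T$ are divided into blocks, one per configuration. The cells of a block carry its parity $\pi$, a control state, and updates $\delta_1,\delta_2\in\{-1,0,1\}$. Let $\delta_0=0$.

For each $j\in\{0,1,2\}$, exactly one cell of a block has marker $j$. Marker $0$ is in the first cell, and the offsets of markers $1$ and $2$ are the counter values. Thus a counter is zero if and only if its marker shares a cell with marker $0$. The formula $\mu_M$ states this format. It also states that the first configuration is initial, that the last one is halting, and that states and updates follow the program and the zero tests.

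In a non-final block of parity $\pi$, the proposition $s_{j,\pi}$ holds at the start of the cell lying $\delta_j$ cells to the right of marker $j$. This cell must belong to the block. The proposition $e_{j,\pi}$ holds at the start of the cell with marker $j$ in each block of parity $1-\pi$. These propositions hold nowhere else, and $\Pi$ consists of the pairs $(s_{j,\pi},e_{j,\pi})$. All of this is expressible in LTL.

Suppose all spans have the same length. The spans with $j=0$ show that this is the length of every non-final block. The other spans then show that the offset of marker $j$ changes by $\delta_j$ from one block to the next. So the model encodes a halting run. Conversely, a halting run can be encoded with sufficiently long blocks of equal length. ∎

*Proof of Theorem 1.* Let $\varphi$ be stratified. If it is satisfiable, then $\mathfrak A_\varphi$ is non-empty by Lemma 3.1. Conversely, an accepting lasso of $\mathfrak A_\varphi$ can be viewed as a graph with a single infinite path, and Lemma 6.1 turns it into a model. By Lemma 5, non-emptiness can be tested on the fly in polynomial space. Hardness is inherited from LTL [17].

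Now let $\Gamma$ not be stratified. We extend $\mu_M\wedge\mathbf G\bigwedge_i\kappa_i$ by conjuncts that force all spans to have the same length.

*Case 1: (S1) fails.* Let $\mathbf F^i_{\le z},\mathbf G^j_{\le z}\in\Gamma$, with $j$ a unit coordinate. For each $(s,e)\in\Pi$, add
$$\mathbf G(s\to\mathbf X\mathbf F^i_{\le z}e)\qquad\text{and}\qquad\mathbf G(s\to\mathbf G^j_{\le z}\neg e).$$
Every span $(n,n')$ then satisfies
$$n'-n-1\le\mathrm{cst}_i(n+1,n')\le\alpha(z)<\mathrm{cst}_j(n,n')=n'-n,$$
so it has length $\alpha(z)+1$. Conversely, if all spans have the same length, let all costs be $1$ and choose $\alpha(z)$ accordingly.

*Case 2: (S1) holds and (S2) fails.* Take a simple cycle $z_0\to z_1\to\cdots\to z_q=z_0$, where $q\ge2$. Choose coordinates $i_h$ with $\mathbf F^{i_h}_{\le z_h},\mathbf G^{i_h}_{\le z_{h+1}}\in\Gamma$. They need not be distinct, and by (S1) they are all free. Require:

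1. $\mathrm{cst}_{i_1}(n,n+2)\le\alpha(z_1)$ for all even $n<T$;
2. $\mathrm{cst}_{i_0}(n,n+2)>\alpha(z_1)$ for all odd $n<T$;
3. $\mathrm{cst}_{i_0}(n+1,n')\le\alpha(z_0)$ and $\mathrm{cst}_{i_1}(n,n')>\alpha(z_2)$ for all spans $(n,n')$;
4. $\alpha(z_{h+1})<\mathrm{cst}_{i_h}(T+h,T+h+1)\le\alpha(z_h)$ for $2\le h<q$.

Requirement 3 is expressed as in Case 1. For the others, consider a position with residue $a$ and let $b\in\{1,2\}$. There, $\mathbf F^i_{\le z}\overline{a+b}$ says that the next $b$ steps cost at most $\alpha(z)$, and $\mathbf G^i_{\le z}\neg\overline{a+b}$ says that they cost more. Only operators from $\Gamma$ are needed.

Consider a model and let $y=\alpha(z_1)$, which is positive by requirement 1. Requirement 4 gives $\alpha(z_0)\le\alpha(z_2)$. A span $(n,n')$ of length $2\ell$ consists of $\ell$ pairs of steps starting at even positions. After its first step, it contains $\ell-1$ pairs starting at odd positions. Hence
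$$(\ell-1)y\le\mathrm{cst}_{i_0}(n+1,n')\le\alpha(z_0)\le\alpha(z_2)<\mathrm{cst}_{i_1}(n,n')\le\ell y.$$
So $\ell=\lfloor\alpha(z_0)/y\rfloor+1$ for every span, and $M$ halts.

Conversely, take a model of $\mu_M$ whose spans all have length $2\ell$. Put $y=\alpha(z_1)=T+q$, and put $\alpha(z_h)=\ell y+1-h$ for $2\le h\le q$. In every free coordinate, define the costs with index at most $T$ by
$$c_{2j}=q+j,\qquad c_{2j+1}=T-j,$$
and let $c_{T+h}=\alpha(z_h)$ for $2\le h<q$. All remaining costs are $1$. Then every cost is positive, and requirement 4 holds. Below $T$, a pair of steps costs $y$ if it starts at an even position and $y+1$ if it starts at an odd one. A span costs $\ell y>\alpha(z_2)$. Without its first step, it costs at most $\ell y-q\le\alpha(z_0)$. So all requirements are met. ∎

As in [21], two formulas are *equivalent* if they agree for all cost-traces, positions, and valuations.

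**Corollary 1.** *Equivalence of $\Gamma$-formulas is PSpace-complete if $\Gamma$ uses only free coordinates, each with at most one variable. For every other signature it is undecidable.*

*Proof.* Let $\Gamma'$ be the union of $\Gamma$ and its dual. The stated condition holds if and only if $\Gamma'$ is stratified. In this case, apply Theorem 1 to $\neg(\varphi\leftrightarrow\psi)$. It suffices to compare the formulas at position $0$, since suffixes of cost-traces are cost-traces. Hardness again comes from LTL.

Otherwise, consider the $\Gamma'$-formula built from $M$ above. Each of its conjuncts can be written with at most one parameterized operator. So it has the form $\varphi\wedge\neg\psi$ for $\Gamma$-formulas $\varphi$ and $\psi$. It is unsatisfiable if and only if $\varphi$ and $\varphi\wedge\psi$ are equivalent. ∎

The corollary applies in particular to well-formed formulas. For the signature $\{\mathbf F^1_{\le x}\}$, equivalence is PSpace-complete if the coordinate is free, and undecidable if it is unit. For $\{\mathbf F^1_{\le x},\mathbf F^1_{\le y}\}$, it is undecidable in both cases.

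## 5 Model Checking

A system that fixes its costs can set them all to $1$, which brings back time. We therefore consider finite transition systems $\mathcal S$ that have an initial state, no dead ends, and labels in $2^P$, but no weights. The propositions $\kappa_i$ determine which steps have positive cost. In free coordinates, the magnitudes may differ from one traversal of an edge to the next.

We call $\varphi$ *valid* in $\mathcal S$ if $(w,\alpha)\models\varphi$ for every valuation $\alpha$ and every cost-trace $w$ whose skeleton labels an initial path of $\mathcal S$. For the formula in Example 1.1, this means that $\mathcal S$ meets every bound that its environment meets, whatever the individual steps cost.

An *arena* is such a system whose states are divided between Players 0 and 1. A finite-state strategy for Player 0 reads the states visited, but neither the costs nor the valuation. Its product with the arena is a transition system. The *synthesis problem* asks whether some finite-state strategy makes $\varphi$ valid in this product.

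**Theorem 2.** *For formulas whose negation is stratified, validity in a transition system is PSpace-complete, and the synthesis problem is 2ExpTime-complete. Both problems are undecidable for every signature whose dual is not stratified.*

Let $L_\varphi$ be the projection of the language of $\mathfrak A_{\neg\varphi}$ to the alphabet $2^P$. This language may contain words that are not skeletons of counterexamples, but finite systems cannot detect the difference.

**Lemma 8.** *Let $\neg\varphi$ be stratified. Then $\varphi$ is valid in $\mathcal S$ if and only if no initial path of $\mathcal S$ has its label in $L_\varphi$.*

*Proof.* By Lemma 3.1, the skeleton of a counterexample belongs to $L_\varphi$. Conversely, if some label belongs to $L_\varphi$, then $\mathcal S\times\mathfrak A_{\neg\varphi}$ has an accepting lasso. Lemma 6.1 turns it into a counterexample along a path of $\mathcal S$. ∎

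We use the following standard fact here and in the next section. Suppose the winning condition of a game on a finite graph is the language of a Büchi automaton with $s$ states, or its complement. Determinization [15] yields a parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities. Parity games with $n$ vertices and $c$ priorities are positionally determined and can be solved in time $n^{O(c)}$ [19]. So if $s$ and the graph are at most exponential in the input, the game can be solved in doubly-exponential time, and the winner has a finite-state strategy of doubly-exponential size.

*Proof of Theorem 2.* By Lemmas 5 and 8, validity is an emptiness test for $\mathcal S\times\mathfrak A_{\neg\varphi}$, which needs polynomial space. By Lemma 8, a finite-state strategy solves the synthesis problem if and only if it keeps the labels of all plays outside $L_\varphi$. Now the fact above applies. Hardness holds already for LTL [16, 17].

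A formula $\neg\varphi$ is satisfiable if and only if, for some letter, $\varphi$ is not valid in the system that generates all words beginning with that letter. Validity is the special case of synthesis in which Player 1 owns every state. Hence undecidability follows from Theorem 1. ∎

The lasso in Lemma 8 can be chosen of length at most $2|\mathcal S|\cdot|\mathfrak A_{\neg\varphi}|$. Lemma 6.1 then bounds the valuation.

**Corollary 2.** *If $\neg\varphi$ is stratified and $\varphi$ is not valid in $\mathcal S$, then some counterexample has a valuation bounded by $(2|\mathcal S|)^{\mathrm{poly}(|\varphi|)}$.*

## 6 Infinite Games

We turn to the two-player version of satisfiability. A *pricing game* consists of an arena and a formula $\varphi$. In round $n$, the owner of the current state $v_n$ chooses a successor $v_{n+1}$. Player 0 then chooses the cost vector $c_n$, subject to the two conditions on cost-traces. She wins the game *with respect to* $\alpha$ if she has a strategy under which every resulting cost-trace $w$ satisfies $(w,\alpha)\models\varphi$. Her strategy may use unbounded memory. To solve the game is to decide whether she wins with respect to some $\alpha$.

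**Theorem 3.** *Solving pricing games for $\Gamma$-formulas is 2ExpTime-complete if $\Gamma$ is stratified and has no pivot. For every other signature it is undecidable.*

Pivots can nevertheless be allowed in flat formulas.

**Theorem 4.** *Solving pricing games for flat stratified formulas is 2ExpTime-complete. If Player 0 wins such a game, then she wins with respect to a valuation that is at most triply exponential in the size of the game.*

*Conversely, for every $n\ge1$ there is such a game of size polynomial in $n$, with one free coordinate and one variable $x$, that Player 0 wins, but only with respect to valuations with $\alpha(x)\ge2^{2^{2^n}}$.*

For the upper bounds, define the *phase game* on the same arena. After the move from $v_n$ to $v_{n+1}$, Player 0 outputs a letter $(u_n,\gamma_n)$ such that $u_n\cap P$ is the label of $v_n$. She wins a play if $(u,\gamma)$ is admissible.

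**Lemma 9.** *Let $\varphi$ be flat and stratified. Player 0 wins the pricing game with respect to some valuation if and only if she wins the phase game. In this case, a triply-exponential valuation suffices.*

*Proof.* Suppose she wins the pricing game with respect to $\alpha$. In the phase game, she simulates her strategy and outputs the pair given by Lemmas 1 and 3.1. Since $\varphi$ is flat, its $n$-th letter depends only on $\alpha$, the labels of $v_0,\dots,v_n$, and $c_0,\dots,c_n$. All of these are known in round $n$.

Suppose she wins the phase game. By Lemma 5 and the fact recalled in Section 5, she has a finite-state winning strategy of doubly-exponential size. Its product with the arena is a graph as in Lemma 6, with one edge per round and a doubly-exponential number $N$ of vertices. In the pricing game, she moves according to this strategy and chooses the costs given by Lemma 6.2. This is possible because $\gamma_0\cdots\gamma_n$ and $v_{n+1}$ are known when $c_n$ is due. The number $H=(mN+2)^m$ is doubly exponential, so the valuation is at most triply exponential. ∎

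*Proof of Theorem 4.* The phase game can be solved in doubly-exponential time, so Lemma 9 gives both upper bounds. Hardness holds already for LTL [16].

For the lower bound on the valuation, we let Player 1 halve an interval doubly-exponentially often. A play consists of *stages* of a fixed length $O(n)$. After each stage, Player 0 may move to a sink labeled $\mathit{stop}$. Each stage has a counting part and a halving part.

*Counting.* This part is the usual doubly-exponential counter (cp. [20]). Player 0 spells out an $n$-bit address, a digit, and a carry. Player 1 may then flag the stage, but at most once per play. An LTL formula requires the following.

- The addresses count modulo $2^n$, starting from $0$. Thus each group of $2^n$ stages spells a number with $2^n$ digits.
- The first number is $0$, and the carries in each number are those that arise from adding $1$ to it.
- If the flagged stage is not in the first number, then its digit is the sum modulo two of the digit and the carry at the same address in the preceding number.
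- The sink is reached, and this happens right after the first number that consists only of ones.

The formula has polynomial size, since the flagged stage is unique and its address can be compared bit by bit. If Player 0 counts correctly, she satisfies the formula and stops after $K=2^n2^{2^n}$ stages. A winning strategy must count correctly in all plays without a flag, because Player 1 could flag the first wrong digit.

*Halving.* Stage $j$ ends with three consecutive positions $A_j,B_j,C_j$, followed by a position at which Player 1 announces $\mathit{left}$ or $\mathit{right}$. The steps into $A_j$, $B_j$, and $C_j$ have positive costs $g_j$, $a_j$, and $b_j$. All other steps of the play have cost zero. If there is a stage $j+1$, we require

$$\begin{aligned}
&\mathrm{cst}(A_j,A_{j+1})>\alpha(x)\ge\mathrm{cst}(B_j,C_{j+1})&&\text{after }\mathit{left},\\
&\mathrm{cst}(B_j,A_{j+1})>\alpha(x)\ge\mathrm{cst}(C_j,C_{j+1})&&\text{after }\mathit{right}.
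\end{aligned}$$

To express this, let the labels $A^\pi,B^\pi,C^\pi$ include the parity $\pi$ of the stage. Let $A^\pi_{\mathit{left}}$ and $A^\pi_{\mathit{right}}$ also record the previous announcement. For $\pi\in\{0,1\}$, use the flat conjuncts

$$\begin{aligned}
&\mathbf G(A^\pi\to\mathbf G_{\le x}\neg A^{1-\pi}_{\mathit{left}}),&&\mathbf G(B^\pi\to\mathbf F_{\le x}(C^{1-\pi}\vee\mathit{right}\vee\mathit{stop})),\\
&\mathbf G(B^\pi\to\mathbf G_{\le x}\neg A^{1-\pi}_{\mathit{right}}),&&\mathbf G(C^\pi\to\mathbf F_{\le x}(C^{1-\pi}\vee\mathit{left}\vee\mathit{stop})).
\end{aligned}$$

They imply the two requirements. These give $a_{j+1}+b_{j+1}<a_j$ after $\mathit{left}$, and $a_{j+1}+b_{j+1}<b_j$ after $\mathit{right}$. In both cases $a_{j+1}+b_{j+1}\le\alpha(x)$.

Let Player 1 never flag, and let him announce $\mathit{left}$ exactly if $a_j\le b_j$. Against a winning strategy there are then $K$ stages, and $a_j+b_j$ is at least halved from each stage to the next. Since $a_K+b_K\ge2$, we obtain
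$$\alpha(x)\ge a_2+b_2\ge2^{K-1}\ge2^{2^{2^n}}.$$

On the other hand, Player 0 wins with $\alpha(x)=3^K$. She counts correctly and chooses $a_j=b_j=3^{K-j}$ and $g_1=1$. She chooses $g_{j+1}=3^K+1-2a_j$ after $\mathit{left}$, and $g_{j+1}=3^K+1-a_j$ after $\mathit{right}$. The two costs in the applicable requirement are then $3^K+1$ and $3^K+1-a_{j+1}\le3^K$.

The conjuncts are also satisfied in the remaining situations. An eventuality discharged by an announcement or by $\mathit{stop}$ waits for cost at most $b_j$. Consecutive $A$-positions are more than $3^K$ apart, so an always operator triggered in stage $j$ does not reach $A_{j+2}$. ∎

*Proof of Theorem 3.* A formula without critical operators is flat, so the upper bound follows from Theorem 4. Hardness holds already for LTL. If $\Gamma$ is not stratified, undecidability follows from Theorem 1, using arenas in which Player 0 generates an arbitrary word with a given first letter.

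It remains to treat signatures containing both $\mathbf F^i_{\le x}$ and $\mathbf G^i_{\le x}$. Given a two-counter machine $M$, let Player 0 generate a word, one cell of four letters at a time, with all propositions $\kappa_j$ true everywhere. There are finitely many possible first cells, so we may fix one. At a position divisible by four, Player 1 may decide that the next position also carries a flag $f$. He may do so at most once. The winning condition is the conjunction of $\mu_M$, of

$$\mathbf G\big(s\to(\mathbf X^4\mathbf F^i_{\le x}e\wedge\mathbf G^i_{\le x}\neg e)\big)\quad\text{for }(s,e)\in\Pi,\tag{2}$$

and of

$$\mathbf G\Big((\bar0\wedge\mathbf F\mathbf X^5f)\to\big(\mathbf F^i_{\le x}\mathbf X^5f\leftrightarrow\mathbf X^4\mathbf F^i_{\le x}\mathbf Xf\big)\Big).\tag{3}$$

We show that $M$ halts if and only if Player 0 wins for some first cell. If $M$ halts, she generates a model of $\mu_M$ whose spans have a common length, and she sets all costs to $1$. This wins when $\alpha(x)$ is that length minus one.

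Conversely, fix a strategy that wins with respect to $\alpha$, and consider the play without a flag. Let $n\le n'$ be multiples of four. The play with a flag at position $n'+5$ has the same costs up to position $n'+4$. Applying (3) to that play at position $n$ gives
$$\mathrm{cst}_i(n,n')\le\alpha(x)\quad\Longleftrightarrow\quad\mathrm{cst}_i(n+4,n'+4)\le\alpha(x).$$
So in the play without a flag, the truth of the left-hand side depends only on $n'-n$. By (2), the length $\ell$ of every span of this play satisfies
$$\mathrm{cst}_i(0,\ell-4)\le\alpha(x)<\mathrm{cst}_i(0,\ell).$$
At most one multiple of four has this property. Hence all spans have the same length, and $M$ halts by Lemma 7. ∎

## 7 Conclusion

Well-formedness is exactly the condition for decidable satisfiability when the operators bound time. When they bound costs of unspecified magnitude, the exact condition is stratification. The table summarizes the two borders we found.

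| Signature | Satisfiability | Pricing games |
|---|---|---|
| stratified, no pivot | PSpace-complete | 2ExpTime-complete |
| stratified, with a pivot | PSpace-complete | undecidable; 2ExpTime-complete for flat formulas |
| not stratified | undecidable | undecidable |

We leave two questions open. The first is whether the synthesis problem of Section 5 remains decidable for strategies with unbounded memory, to which Lemma 8 does not apply. The second is whether the classification extends to Parametric LDL with costs [21], where the tests inside regular expressions also affect the polarity of a variable.
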